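# Data-driven stochastic optimization in direct comparison: optimal asymptotic win rates and a 68% rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven methods are often compared by counting the samples on which one attains a smaller true objective value than another. We study how often a method can be beaten by its best rival, for large samples from a regular $k$-parameter model and on average over a continuous a-priori density. For smooth problems satisfying a rank condition of order $m$, with a matching tolerance for ties, we determine the smallest defeat rate of all deterministic methods. It depends only on $k$ and $m$. At order two, it is attained by averaging the objective over the a-posteriori distribution restricted to a confidence region of suitable level. The standard Bayesian solution is then beaten with probability $0.6827\ldots$, and the plug-in solution with probability one. If relative gains up to a tolerance $\delta_R\gg R^{-3/2}$ count as ties, where $R$ is the sample size, then $0.6827\ldots$ bounds the limiting defeat rate of the Bayesian solution uniformly over all problems, including nonconvex and integer ones. The proof rests on a sharp inequality for arbitrary quadratic polynomials of a Gaussian vector.

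**Keywords** Data-driven stochastic optimization · Bayesian approach · Confidence region · Pitman closeness · Gaussian quadratic forms · Newsvendor problem

## 1 Introduction

When the distribution in a stochastic program must be learned from data, several approaches compete. One can substitute an estimate, average over an a-posteriori distribution, or guard against the worst distribution in a confidence region. Rebennack [18] adds a fourth approach, which averages over the a-posteriori distribution restricted to a confidence region, and bounds its mean-risk for all Lipschitz a-priori densities.

The computational evidence in [18] uses another criterion. Its Tables 2–4 count the samples on which each method attains the best true objective value. Mean-risk bounds say little about such counts. How often can a method be beaten? Which method is hardest to beat, and does the confidence region help?

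We answer these questions for large samples from regular parametric models. The *defeat rate* of a method is the largest probability with which a rival, who sees the same data and may know the a-priori distribution, makes a better decision. Our contributions are as follows.

- For smooth problems satisfying a rank condition of order $m$, with a matching tolerance for ties, the smallest defeat rate of deterministic methods converges to a constant $\kappa^*_{k,m}$. It does not otherwise depend on the problem, the model or the a-priori density (Theorem 3). We show that $1-\kappa^*_{k,m}=\exp(-\Theta(k\log(1+m/k)))$ (Theorem 2).
- We prove that a nonconstant quadratic polynomial of a Gaussian vector exceeds its mean with probability between $0.3173\ldots$ and $0.6827\ldots$, and we identify the equality cases (Theorem 1). Up to a vanishing tolerance, this bounds the limiting defeat rate of the Bayesian solution for every problem (Corollary 1).
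- At order two, the confidence region solution is asymptotically optimal among all deterministic methods if its level is chosen correctly. The Bayesian and plug-in solutions are strictly worse, and the defeat rate of the minimax solution is asymptotically at least its confidence level (Theorem 4).

Section 2 introduces the criterion and reviews related work. Section 3 studies the limiting constants, and Sect. 4 contains the main result. We apply it to the four approaches in Sect. 5 and to a Newsvendor problem in Sect. 6. Section 7 concludes.

Throughout, $Z$ is a standard Gaussian vector in $\mathbb R^k$ with law $\gamma$ and density $\varphi$, and $\Phi$ is the univariate standard normal distribution function. The positive constants $C,c$ may change from line to line. We put
$$\kappa_{\rm B}:=P(|Z_1|<1)=0.6827\ldots\quad\text{(rounded)}.$$

## 2 Direct comparison of data-driven decisions

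### 2.1 The model and the defeat rate

Let $(P_\theta)_{\theta\in\Theta}$ be a dominated family of distributions of a random vector $\xi$, where $\Theta\subset\mathbb R^k$ is compact and convex with nonempty interior. The data $\mathbf X$ consist of $R$ i.i.d. observations. We write $\Pi_R$ for the a-posteriori distribution obtained from the uniform distribution on $\Theta$, and
$$\|g\|:=\sup_{\theta\in\Theta}\big(\mathbb E_\theta\, g(\xi)^2\big)^{1/2}.$$
Fix an integer $m\ge1$.

**Assumption 1**

(a) If $\|g\|<\infty$, then $\theta\mapsto\mathbb E_\theta g$ is of class $C^{m+1}$, and its derivatives up to that order are bounded by $C\|g\|$.

(b) There are an estimator $T=T_R(\mathbf X)\in\Theta$ and a continuous positive definite matrix function $I$ on $\Theta$ with the following property. Introduce the local coordinate $z$ by
$$\theta(z):=T+R^{-1/2}I(T)^{-1/2}z, \tag{1}$$
and let $\pi_R$ be the density of $z$ under $\Pi_R$. For every interior point $\theta_0$, we have $T\to\theta_0$ and $\int(1+|z|^{m+1})|\pi_R-\varphi|\,dz\to0$ in $P_{\theta_0}$-probability.

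Part (b) is the Bernstein–von Mises property with moments. Assumption 1 holds for every $m$ in a minimal exponential family with $\Theta$ in the interior of the natural parameter space. There, (a) follows by differentiating under the integral and using Cauchy–Schwarz. For (b), take the maximum likelihood estimator and the Fisher information. The local log-likelihood ratio is concave and converges locally uniformly to $-|z|^2/2$, which also provides an exponentially decaying envelope.

A *problem* consists of a compact set $\mathbb X\subset\mathbb R^n$ and a loss $L(x,\xi)$ such that $\|L(x,\cdot)\|<\infty$ and $x\mapsto L(x,\cdot)$ is continuous for $\|\cdot\|$. No convexity is required, and $\mathbb X$ may contain integrality constraints. The functions
$$q(x,\theta):=\mathbb E_\theta L(x,\xi),\qquad \varrho(x,x'):=\|L(x,\cdot)-L(x',\cdot)\|$$
are then continuous. A *decision function* is a measurable map $d$ from the data to $\mathbb X$. In particular, it is deterministic.

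**Definition 1** Given a tolerance $\delta_R\ge0$, the decision $x'$ *beats* $x$ at $\theta$ if
$$q(x,\theta)-q(x',\theta)>\delta_R\,\varrho(x,x'). \tag{2}$$
For a continuous a-priori density $w$ on $\Theta$, the *defeat rate* of $d$ is
$$\mathrm{Def}_R(d):=\sup_{d'}\int_\Theta P_\theta\big(d'(\mathbf X)\text{ beats }d(\mathbf X)\text{ at }\theta\big)\,w(\theta)\,d\theta, \tag{3}$$
where $d'$ ranges over all decision functions.

The choice $\delta_R=0$ gives the plain win count. A positive tolerance treats a gain as a tie if it is a negligible fraction of the root mean square difference between the two losses. The density $w$ is fixed from now on.

### 2.2 Averaging rules

**Definition 2** Let $\mu_R$ be a distribution on $\Theta$ which depends on the data but not on the problem, and let $\nu_R$ be the same distribution in the coordinate $z$. Let $\nu$ be a distribution on $\mathbb R^k$. Suppose that, under $P_{\theta_0}$ for every interior $\theta_0$,

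- the moments of $\nu_R$ up to order $m$ converge in probability to those of $\nu$, and
- $M_R:=\int|z|^{m+1}d\nu_R$ is bounded in probability.

Then decision functions $d_R(\mathbf X)\in\arg\min_{x\in\mathbb X}\int q(x,\theta)\,\mu_R(d\theta)$ form an *averaging rule with limit $\nu$*.

For $0<\alpha<1$, define $r_\alpha$ by $P(|Z|\le r_\alpha)=1-\alpha$. The corresponding confidence region is $H_\alpha:=\{\theta(z):|z|\le r_\alpha\}\cap\Theta$. Assumption 1 yields the following averaging rules, none of which uses $w$.

- The *naïve (plug-in) solution* uses the point mass at $T$. Its limit is the point mass at $0$.
- The *standard Bayesian solution* uses $\Pi_R$. Its limit is $\gamma$.
- The *confidence region solution* $B^*_\alpha$ uses $\Pi_R(\cdot\mid H_\alpha)$. Its limit is $\gamma_\alpha:=\gamma(\cdot\mid|z|\le r_\alpha)$.
- Every finitely supported $\nu$ is the limit of the rule that uses its image under (1).

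On the events of vanishing probability where these prescriptions do not give a distribution on $\Theta$, we use the point mass at $T$. The rule $B^*_\alpha$ is that of [18, Definition 6] for a single estimator, with the information ellipsoid in place of the Euclidean ball.

We also consider the *minimax solution*, which minimizes $\max_{\theta\in H_\alpha}q(x,\theta)$.

### 2.3 Related criteria

Optimality results in data-driven optimization concern disappointment probabilities [22, 25], expected cost [8], local minimax regret [26], or stochastic dominance between limiting regret distributions [4, 15]. In the last sense, the plug-in solution is the best of the standard methods compared in [4] when the model is correct. These criteria assess each method separately, whereas (3) depends on two methods applied to the same sample.

In estimation, such comparisons go back to Pitman [16]; see [20] for a critical discussion. For a scalar parameter, the a-posteriori median cannot be beaten more than half of the time [6]. Efficient estimators have a corresponding asymptotic property [21]. These results correspond to our case $m=1$. The idea of improving a plug-in rule by leaving the manifold of plug-in solutions appears in Komaki's work on expected predictive loss [14].

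There is also a connection with voting, where $\theta$ plays the role of a voter. Caplin and Nalebuff [3] show that the mean voter's choice is opposed by at most a fraction $1-1/e$ if preferences are linear in a log-concavely distributed parameter, extending Grünbaum's inequality [9]. Our objectives are nonlinear in $\theta$, and the nonlinearity affects (3) even as $R\to\infty$. That optimizers of expected cost can lose direct comparisons is the theme of [11], for particular combinatorial problems.

## 3 Polynomials of a Gaussian vector

### 3.1 The limiting constants

Let $V(z)=(z^\beta)_{1\le|\beta|\le m}$ be the vector of nonconstant monomials of degree at most $m$. It has $N:=\binom{k+m}{m}-1$ entries. For $y\in\mathbb R^N$, put
$$\kappa(y):=\max_{|a|=1}P\big(a\cdot(V(Z)-y)>0\big), \tag{4}$$
and define
$$\kappa_m(\nu):=\kappa\Big(\int V\,d\nu\Big),\qquad \kappa^*_{k,m}:=\inf_y\kappa(y).$$
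Thus $1-\kappa(y)$ is the halfspace depth [24] of $y$ for the law of $V(Z)$. A nonzero polynomial vanishes only on a null set, so the probability in (4) is continuous in $(a,y)$ and the maximum exists. Replacing $a$ by $-a$ shows that $\kappa\ge1/2$.

For $p=a_0+a\cdot V$, write $\mathcal L_yp:=a_0+a\cdot y$. We shall use that $\kappa(y)\ge P(p(Z)>0)$ whenever $\mathcal L_yp\le0$.

**Lemma 1**

(a) *The quantity $\omega(\eta):=\sup_{|a|=1,\,t\in\mathbb R}P(|a\cdot V(Z)-t|\le\eta)$ tends to $0$ as $\eta\downarrow0$. Moreover, $|\kappa(y)-\kappa(y')|\le\omega(|y-y'|)$.*

(b) *There is a distribution $\nu^*$ with at most $N+1$ atoms such that $\kappa_m(\nu^*)=\kappa^*_{k,m}$.*

*Proof* (a) Otherwise there are $a_j\to a$, $t_j\to t\in[-\infty,\infty]$ and $\eta_j\to0$ for which the probabilities stay bounded away from zero. The reverse Fatou lemma then gives $P(a\cdot V(Z)=t)>0$, which is impossible. The second claim follows from (4).

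(b) The function $\kappa$ is continuous, $\kappa(\mathbb EV(Z))<1$, and $\kappa(y)\ge P(|V(Z)|<|y|)\to1$ as $|y|\to\infty$. Hence a minimizer exists. Outside the convex hull of $V(\mathbb R^k)$, separation gives $\kappa=1$. Now apply Carathéodory's theorem. □

### 3.2 Quadratic polynomials

Extremal probabilities for positive semidefinite Gaussian forms were studied by Székely and Bakirov [23]. For indefinite forms, He, Luo, Nie and Zhang [10] showed that the mean is reached with probability greater than $3/100$. We need the exact constant, with linear terms allowed.

**Theorem 1** *For every nonconstant polynomial $p$ of degree at most two,*
$$1-\kappa_{\rm B}\ \le\ P\big(p(Z)>\mathbb Ep(Z)\big)\ \le\ \kappa_{\rm B}. \tag{5}$$
*Equality holds on the left exactly if $p(z)=a_0+(u\cdot z)^2$, and on the right exactly if $p(z)=a_0-(u\cdot z)^2$, for some $u\ne0$.*

We integrate along a path of steepest descent, a classical device for quadratic forms [19]. The equation of this path also occurs in free probability [2]. The decisive step is a comparison of the angles of two such paths.

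*Proof* It suffices to treat the left inequality and then replace $p$ by $-p$. After a rotation,
$$Y:=p(Z)-\mathbb Ep(Z)=\sum_i\Big[\frac{\lambda_i}2(Z_i^2-1)+b_iZ_i\Big],$$
where terms with $\lambda_i=b_i=0$ are omitted. Let $\tau_i$ be the measure with density $|t|$ between $0$ and $\lambda_i$, plus an atom of mass $b_i^2$ at $\lambda_i$. Put $\tau=\sum_i\tau_i$. Its support $\Lambda$ is a compact interval containing $0$, and $\int(t-u)^{-2}\tau(dt)=\infty$ for every $u\in\Lambda$.

For imaginary $v$, we have $\mathbb Ee^{vY}=e^{-h(v)/2}$, where
$$h(v)=\sum_i\Big[\log(1-\lambda_iv)+\lambda_iv-\frac{b_i^2v^2}{1-\lambda_iv}\Big]=-\int\frac{v^2}{1-tv}\,\tau(dt). \tag{6}$$
This function is holomorphic near $0$ and on the upper half-plane $\mathbb H$.

*Step 1: for every $s>0$, the equation $h(v)=s$ has exactly one solution $v(s)\in\mathbb H$.* Put $\zeta=1/\bar v$, which has the same argument as $v$. The equation becomes
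$$\zeta=\frac1s\int\frac{\tau(dt)}{t-\zeta}.$$
With $u=\operatorname{Re}\zeta$, this is equivalent to
$$\int\frac{\tau(dt)}{|t-\zeta|^2}=s,\qquad\int\frac{t-2u}{|t-\zeta|^2}\,\tau(dt)=0. \tag{7}$$
The fixed point map is a holomorphic self-map of $\mathbb H$ other than the identity. By the Schwarz lemma, it has at most one fixed point, and its derivative there is not $1$. By the implicit function theorem, the set of solvable $s$ is open and the solution is smooth in $s$.

Since $h(v)=-\tau(\mathbb R)v^2(1+O(v))$, all small $s$ are solvable, with $v(s)\sim i\sqrt{s/\tau(\mathbb R)}$. Cauchy–Schwarz and (7) give $|\zeta|^2\le\tau(\mathbb R)/s$. The second equation in (7) gives $2u\in\Lambda$, and hence $u\in\Lambda$.

Suppose that solvable values $s_j$ converge to $s\in(0,\infty)$. A subsequence of the solutions $\zeta_j$ converges. A real limit would be a point $u\in\Lambda$ with $\int(t-u)^{-2}d\tau\le s$, by Fatou's lemma. This is impossible, so the limit lies in $\mathbb H$ and $s$ is solvable. By connectedness, all $s>0$ are solvable. The bound on $|\zeta|$ also shows that $|v(s)|\to\infty$ as $s\to\infty$.

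*Step 2: with $\psi(s):=\arg v(s)\in(0,\pi)$, we have*
$$P(Y>0)=\frac1{2\pi}\int_0^\infty e^{-s/2}\psi(s)\,ds. \tag{8}$$
The inversion formula [7] states that
$$P(Y>0)=\frac12+\frac1\pi\int_0^\infty\operatorname{Im}e^{-h(it)/2}\,\frac{dt}t.$$
Consider the integral of $e^{-h(v)/2}dv/v$ from $i|v(s_1)|$ to $i|v(s_2)|$. By Cauchy's theorem, we may replace the segment by the curve $v(s)$, $s_1\le s\le s_2$, and two circular arcs centered at $0$. The small arc contributes $o(1)$ as $s_1\to0$, because $\psi(s_1)\to\pi/2$.

For large $|v|$, (6) gives
$$h(v)=-Av^2+Bv+j\log|v|+O(1),$$
where $A\ge0$, $B$ is real, and $j$ is the number of nonzero $\lambda_i$. If $A>0$, then $h(v(s_2))>0$ forces $\psi(s_2)\to\pi/2$, so $\operatorname{Re}h\to\infty$ uniformly on the large arc. If $A=0$, then $j\ge1$ and $B\operatorname{Re}v$ is monotone along that arc, so $\operatorname{Re}h\ge\min\{s_2,\,j\log|v|\}-O(1)$ there. In both cases the large arc contributes $o(1)$ as $s_2\to\infty$.

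It follows that $P(Y>0)=\frac12+\frac1\pi\int_0^\infty e^{-s/2}d\psi(s)$. Integration by parts gives (8).

*Step 3: the extremal path.* Multiplying $Y$ by a positive number rescales $v(s)$ and leaves $\psi$ unchanged. Let $\psi_*$ be the angle function of $Z_1^2-1$.

For $\chi\in(0,\pi/2)$, put $c=2\cos\chi$ and $g(t)=|t-e^{i\chi}|^{-2}$. The function $(t-c)tg(t)$ is negative on $(0,c)$, positive afterwards, and tends to $1$. Hence there is a unique $\ell>0$ with
$$\int_0^\ell(t-c)\,t\,g(t)\,dt=0,$$
and $\ell>c$. Put $\sigma(\chi):=\int_0^\ell tg(t)\,dt$.

The variable $\frac\ell2(Z_1^2-1)$ satisfies (7) with $\zeta=e^{i\chi}$ and $s=\sigma(\chi)$. Thus $\psi_*(\sigma(\chi))=\chi$. Conversely, (7) forces $\psi_*(s)<\pi/2$. Rescaling to $|\zeta|=1$ and using the uniqueness of $\ell$ gives $\sigma(\psi_*(s))=s$. So $\psi_*$ is a continuous bijection from $(0,\infty)$ onto $(0,\pi/2)$. It is strictly decreasing, since it tends to $\pi/2$ at $0$.

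*Step 4: $\psi(s)\ge\psi_*(s)$ for every $s$.* The inequality is strict if $\psi(s)\ge\pi/2$. Otherwise put $\chi=\psi(s)$ and rescale $Y$ so that $\zeta=e^{i\chi}$. By (7), we have $\int g\,d\tau=s$, and some index $i$ satisfies $\int(t-c)g\,d\tau_i\ge0$. This requires $\lambda_i>c$.

If $\lambda_i\ge\ell$, then $s\ge\int g\,d\tau_i\ge\sigma(\chi)$. Equality requires that $\lambda_i=\ell$, that $b_i=0$, and that there are no other terms.

If $c<\lambda_i<\ell$, then
$$b_i^2g(\lambda_i)(\lambda_i-c)\ \ge\ -\int_0^{\lambda_i}(t-c)tg\,dt\ =\ \int_{\lambda_i}^\ell(t-c)tg\,dt\ >\ (\lambda_i-c)\int_{\lambda_i}^\ell tg\,dt.$$
Dividing by $\lambda_i-c$ and adding $\int_0^{\lambda_i}tg\,dt$ gives $s\ge\int g\,d\tau_i>\sigma(\chi)$.

In both cases $\psi_*(s)\le\psi_*(\sigma(\chi))=\psi(s)$. Now (8) gives $P(Y>0)\ge P(Z_1^2>1)$, with equality exactly in the stated case. □

### 3.3 Polynomials of higher degree

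**Theorem 2** *For all $k,m\ge1$,*
$$\max\Big\{\binom{k+m}{m}^{-1},\ \frac{9^{-m}}4\Big\}\ \le\ 1-\kappa^*_{k,m}\ \le\ \min_{1\le j\le k}\Big(\frac{10j}m\Big)^j. \tag{9}$$
*Hence $1-\kappa^*_{k,m}$ has order $m^{-k}$ for fixed $k$, and $-\log(1-\kappa^*_{k,m})$ lies between two absolute positive multiples of $k\log(1+m/k)$. In contrast, $1-\kappa_m(\gamma)\le e^{-\lfloor m/2\rfloor/e}$.*

*Proof* By Rado's theorem [17], every distribution on $\mathbb R^N$ has a point such that each closed halfspace containing it has mass at least $1/(N+1)$. This gives the first lower bound.

For the second, let $Y$ be a nonzero centered polynomial in $Z$ of degree at most $m$. Hypercontractivity [12, Chapter 5] states that $\mathbb EY^4\le9^m(\mathbb EY^2)^2$, so Hölder's inequality gives $(\mathbb E|Y|)^2\ge9^{-m}\mathbb EY^2$. Since $(\mathbb E|Y|/2)^2\le\mathbb EY^2\,P(Y\le0)$, we obtain $1-\kappa_m(\gamma)\ge9^{-m}/4$.

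For the upper bound, we construct polynomials which sum to zero although each is negative with high probability. The univariate building block is the extremal polynomial of Babenko [1]. We may assume $m\ge10j$. Put $r=\lfloor m/(2j)\rfloor+1$ and
$$G(t):=\frac{1+\cos rt}{(\cos t-\cos(\pi/r))^2}.$$
This is a nonnegative trigonometric polynomial of degree $r-2$. The product $G(t)(\cos t-\cos(\pi/r))$ has degree $r-1$ and vanishes at all odd multiples of $\pi/r$. The sum of its $r$ translates by multiples of $2\pi/r$ is therefore constant, and the constant is zero. Consequently, the $r^j$ grid translates of
$$F(t_1,\dots,t_j):=\prod_{i=1}^jG(t_i)\cdot\sum_{i=1}^j\big(\cos t_i-\cos(\pi/r)\big)$$
sum to zero.

On $[-\pi,\pi]$ we have $2t^2/\pi^2\le1-\cos t\le t^2/2$. Thus, on the torus, $F<0$ almost everywhere outside the ball of radius $\sqrt j\,\pi^2/(2r)$ around $0$. This ball has volume at most $(2\pi e)^{j/2}(\pi^2/(2r))^j$.

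Substitute $t_i=2\arctan z_i$ in each translate and multiply by $\prod_i(1+z_i^2)^{r-1}$. We obtain polynomials of degree at most $2(r-1)j\le m$ which sum to zero. The density of $2\arctan Z_1$ is at most $(2\pi e)^{-1/2}$. Each of these polynomials is therefore nonnegative with probability at most $(\pi^2/(2r))^j\le(10j/m)^j$. For any $y$, one of them satisfies $\mathcal L_yp\ge0$, and then $\kappa(y)\ge P(p(Z)<0)$. This proves (9).

For the logarithmic estimate, use the second lower bound in (9) if $m\le k$ and the first if $m>k$. In the other direction, use $\kappa^*_{k,m}\ge1/2$ if $m<20$, and $j=\min\{k,\lfloor m/20\rfloor\}$ otherwise.

Finally, let $l=\lfloor m/2\rfloor\ge1$ and $p(z)=\mathbb EZ_1^{2l}-z_1^{2l}$. Since $\mathbb EZ_1^{2l}=(2l-1)!!\ge(2l/e)^l$, we have $P(p(Z)\le0)\le e^{-l/e}$. □

## 4 The optimal defeat rate

### 4.1 Removing the a-priori distribution

For a decision function $d$, put
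$$b_R:=\sup_{x'\in\mathbb X}\Pi_R\{\theta:x'\text{ beats }d(\mathbf X)\text{ at }\theta\},\qquad \varepsilon_R:=\int_\Theta\mathbb E_\theta|w(T)-w(\theta)|\,d\theta.$$
Dominated convergence gives $\varepsilon_R\to0$. The next lemma uses the replacement of $w(\theta)$ by $w(T)$ from the proof of [18, Theorem 1].

**Lemma 2** *We have $\big|\mathrm{Def}_R(d)-\int_\Theta\mathbb E_\theta[b_R]\,w(\theta)\,d\theta\big|\le2\varepsilon_R$.*

*Proof* Condition (2) is open. By Fatou's lemma, its a-posteriori probability is lower semicontinuous in $x'$. The supremum defining $b_R$ may thus be restricted to a countable dense set. Hence $b_R$ is measurable and is approached uniformly by measurable rivals.

Replacing $w(\theta)$ by $w(T)$ in (3), inside the expectation, changes the value by at most $\varepsilon_R$. By Bayes' formula, the resulting supremum is $\int\mathbb E_\theta[w(T)b_R]\,d\theta$. Changing the weight back costs at most another $\varepsilon_R$. □

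### 4.2 The main result

**Definition 3** A problem is *smooth* if

- $\varrho(x,x')\le C|x-x'|$,
- $q$ is of class $C^{m+2}$ on $(\operatorname{int}\mathbb X)\times\Theta$, and
- for almost every $\theta$, the function $q(\cdot,\theta)$ has a unique minimizer $x^*(\theta)$, which is interior and has a positive definite Hessian.

Let $J(x,\theta)$ be the $n\times N$ matrix with columns $\partial_\theta^\beta\nabla_xq(x,\theta)/\beta!$, $1\le|\beta|\le m$, and put $J_m(\theta):=J(x^*(\theta),\theta)$.

**Theorem 3** *Let Assumption 1 hold, and let $(d_R)$ be an averaging rule with limit $\nu$.*

(a) *If $R^{(m+1)/2}\delta_R\to\infty$, then*
$$\limsup_{R\to\infty}\ \sup_{\text{all problems}}\mathrm{Def}_R(d_R)\le\kappa_m(\nu).$$

(b) *If the problem is smooth and $\operatorname{rank}J_m=n$ almost everywhere, then $\limsup\mathrm{Def}_R(d_R)\le\kappa_m(\nu)$ for all tolerances, including $\delta_R=0$.*

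(c) *If the problem is smooth, $\operatorname{rank}J_m=N$ almost everywhere, and $R^{m/2}\delta_R\to0$, then*
$$\liminf_{R\to\infty}\mathrm{Def}_R(d_R)\ge\kappa_m(\nu),\qquad\liminf_{R\to\infty}\ \inf_d\mathrm{Def}_R(d)\ge\kappa^*_{k,m}.$$
*The infimum is over all decision functions, including those that use $w$.*

*Proof* By Lemma 2 and Fatou's lemma, it suffices to prove the corresponding bounds for $b_R$ in $P_{\theta_0}$-probability, for almost every interior $\theta_0$. Fix $K>0$ and put
$$e_R:=P(|Z|>K)+\int|\pi_R-\varphi|\,dz.$$
In each part, we first let $R\to\infty$ and then $K\to\infty$.

*Part (a).* Let $x=d_R(\mathbf X)$ and $x'\in\mathbb X$. Write $\varrho=\varrho(x,x')$ and $\Delta=q(x,\cdot)-q(x',\cdot)$. By Assumption 1(a) and Taylor's theorem, there is $a\in\mathbb R^N$ with
$$|\Delta(\theta(z))-\Delta(T)-a\cdot V(z)|\le C\varrho R^{-(m+1)/2}|z|^{m+1}$$
whenever $\theta(z)\in\Theta$. The constant does not depend on the problem. Optimality of $x$ gives $\int\Delta\,d\mu_R\le0$. With $y_R:=\int V\,d\nu_R$, it follows that
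$$\Delta(\theta(z))\le a\cdot(V(z)-y_R)+C\varrho R^{-(m+1)/2}\big(|z|^{m+1}+M_R\big). \tag{10}$$

With probability tending to one, $CR^{-(m+1)/2}(K^{m+1}+M_R)\le\delta_R$. On this event, $x'$ can beat $x$ at a point with $|z|\le K$ only if $a\cdot(V(z)-y_R)>0$. Therefore $b_R\le\kappa(y_R)+e_R$. Neither the event nor this bound depends on the problem, and $\kappa(y_R)\to\kappa_m(\nu)$ in probability. This proves (a).

*Preparation for (b) and (c).* Take $\theta_0$ at which the conditions on the minimizer and the rank hold, and put $x_0=x^*(\theta_0)$. Choose a closed ball $U\subset\operatorname{int}\mathbb X$ around $x_0$ and a neighborhood $U'$ of $\theta_0$. Make them so small that, on $U\times U'$, the matrix $J$ differs from $J_m(\theta_0)$ in operator norm by at most half the smallest positive singular value of $J_m(\theta_0)$. By uniqueness and compactness, we can shrink $U'$ so that
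$$q(x',\theta)\ge q(x_0,\theta)+c\qquad(x'\in\mathbb X\setminus U,\ \theta\in U'). \tag{11}$$
With probability tending to one, $\theta(z)\in U'$ for all $|z|\le K$, and we work on this event.

The objective of an averaging rule converges in probability to $q(\cdot,\theta_0)$, uniformly on $\mathbb X$. Hence $d_R(\mathbf X)\to x_0$ in probability. Finally, define the invertible matrix $S_R$ by $V(\theta(z)-T)=S_RV(z)$. It satisfies $\|S_R^{-1}\|\le CR^{m/2}$.

*Part (b).* With probability tending to one, $x=d_R(\mathbf X)$ lies in $U$ and, by (11), no $x'\notin U$ beats it at a point with $|z|\le K$.

For $x'\in U\setminus\{x\}$, the vector in (10) is $a=S_R^\top\bar J^\top(x-x')$, where $\bar J$ is the average of $J(\cdot,T)$ over the segment from $x'$ to $x$. The rank condition gives
$$|a|\ge cR^{-m/2}|x-x'|>0,\qquad\text{and hence}\qquad \varrho\le CR^{m/2}|a|.$$
Dividing (10) by $|a|$, we obtain
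$$b_R\le\kappa(y_R)+\omega\big(CR^{-1/2}(K^{m+1}+M_R)\big)+e_R.$$
Lemma 1 now gives (b).

*Part (c).* Let $x=d(\mathbf X)$ for an arbitrary decision function. If $x\notin U$, then (11) shows, for large $R$, that $x_0$ beats $x$ at all points with $|z|\le K$. Thus $b_R\ge1-e_R$.

If $x\in U$, write $J=J(x,T)$ and put
$$H:=S_R^{-1}(J^\top J)^{-1}J^\top,\qquad y:=-H\nabla_xq(x,T).$$
Then $HJS_R$ is the identity and $\|H\|\le CR^{m/2}$. Taylor's theorem gives
$$\big|H\nabla_xq(x,\theta(z))-(V(z)-y)\big|\le CR^{-1/2}|z|^{m+1}\qquad(\theta(z)\in\Theta). \tag{12}$$
Let the unit vector $a$ attain $\kappa(y)$. Consider the rival decision $x'=x-tH^\top a$ with $t=R^{-m-1}$, which is feasible for large $R$. We have $\varrho(x,x')\le CtR^{m/2}$. For $|z|\le K$, an expansion in $x$ and (12) give
$$\frac{q(x,\theta(z))-q(x',\theta(z))-\delta_R\varrho(x,x')}{t}\ \ge\ a\cdot(V(z)-y)-\eta_R,$$
where $\eta_R=C(R^{-1/2}K^{m+1}+R^{-1}+R^{m/2}\delta_R)\to0$. Therefore
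$$b_R\ge\kappa(y)-\omega(\eta_R)-e_R. \tag{13}$$
The error terms do not depend on $d$, and $\kappa(y)\ge\kappa^*_{k,m}$. This proves the second claim.

Suppose in addition that $\int\nabla_xq(x,\theta)\,\mu(d\theta)=0$ for a distribution $\mu$ on $\Theta$, written as $\tilde\nu$ in the coordinate $z$. Integrating (12) gives
$$\Big|y-\int V\,d\tilde\nu\Big|\le CR^{-1/2}\int|z|^{m+1}d\tilde\nu. \tag{14}$$
With probability tending to one, an averaging rule lies in $U$ and satisfies this first-order condition with $\mu=\mu_R$. Hence $\kappa(y)\to\kappa_m(\nu)$ in probability, and (13) proves the first claim. □

**Definition 4** A problem and a sequence of tolerances form a *comparison of order $m$* if the hypotheses of Theorem 3(c) hold and either $n=N$ or $R^{(m+1)/2}\delta_R\to\infty$.

For a comparison of order $m$, Theorem 3 and Lemma 1(b) give the exact limits
$$\mathrm{Def}_R(d_R)\to\kappa_m(\nu),\qquad\inf_d\mathrm{Def}_R(d)\to\kappa^*_{k,m}. \tag{15}$$

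We add three comments.

(i) The optimum is attained by averaging the objective over at most $\binom{k+m}m$ parameter values. Neither these values nor their weights depend on the problem or on $w$.

(ii) If $n=N$, then (15) covers the plain win count. Such problems exist for all $k$ and $m$. Take $\xi\sim\mathcal N(\theta,\mathrm{Id})$ and $L(x,\xi)=|x-V(\xi)|^2$ on a sufficiently large ball. Then $J_m$ is triangular with nonzero diagonal.

(iii) For $m=1$, every centered $\nu$ has $\kappa_1(\nu)=1/2$. The naïve, Bayesian and confidence region solutions are then all asymptotically optimal. They first separate at order two.

## 5 Rating the four approaches

### 5.1 The standard Bayesian approach

Theorem 1 says that $\kappa_2(\gamma)=\kappa_{\rm B}$ in every dimension. Theorem 3(a) therefore gives the following bound.

**Corollary 1 (68% rule)** *Let Assumption 1 hold with $m=2$, and let $R^{3/2}\delta_R\to\infty$. Uniformly over all problems, the standard Bayesian solution has defeat rate at most $\kappa_{\rm B}+o(1)$.*

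If $0\le L\le1$, then $\varrho\le1$. In that case no rival improves the true objective value by more than $\delta_R$ with probability above $\kappa_{\rm B}+o(1)$.

**Remark 1** The gains constructed in Theorem 3(c) are very small. However, no smaller dimension-free constant is possible in Corollary 1 even if only gains of order $1/R$ are counted.

Let $\xi\sim\mathcal N(\theta,\mathrm{Id})$ and $\epsilon>0$. A decision consists of a point $x\in\Theta$ and one of the matrices $A=\mathrm{Id}/k$ and $A=(1+\epsilon)e_1e_1^\top$. The loss is $(\xi-x)^\top A(\xi-x)-\operatorname{tr}A$, so the objective is $(\theta-x)^\top A(\theta-x)$. With probability tending to one, the Bayesian solution takes the a-posteriori mean and the first matrix. Switching to the second gains more than $\epsilon/R$ with limiting probability
$$P\big(|Z|^2/k-(1+\epsilon)Z_1^2>\epsilon\big).$$
This tends to $\kappa_{\rm B}$ as $k\to\infty$ and $\epsilon\to0$.

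### 5.2 Optimality of the confidence region solution

**Theorem 4** *For every $k$ there is $\alpha_k\in(0,1)$ such that, under Assumption 1, the following statements hold for every comparison of order two.*

(a) *The defeat rate of $B^*_{\alpha_k}$ converges to the optimal value $\kappa^*_{k,2}$. Moreover, $1/2<\kappa^*_{k,2}<\kappa_{\rm B}$, and $\kappa^*_{k,2}\to\kappa_{\rm B}$ as $k\to\infty$.*

(b) *The defeat rate of the standard Bayesian solution converges to $\kappa_{\rm B}$, and that of the naïve solution converges to $1$.*

(c) *The defeat rate of the minimax solution at level $1-\alpha$ has lower limit at least $1-\alpha$.*

*Proof* (a) By (4), the sublevel sets of $\kappa$ are intersections of halfspaces. The set of minimizers is thus convex. It is also compact and invariant under the linear action on moments induced by orthogonal maps of $z$. Averaging over the orthogonal group gives a minimizer $y_c$ whose first-order entries are zero and whose second-order entries form the matrix $c\,\mathrm{Id}$, for some real $c$. Here
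$$\kappa(y_c)=\max_{(A,b)}P\big(Z^\top AZ+b\cdot Z>c\operatorname{tr}A\big), \tag{16}$$
where $A$ is symmetric and $(A,b)$ ranges over a unit sphere.

For $c\le0$, the polynomial $|z|^2$ gives $\kappa(y_c)=1$. For $c\ge1$, the polynomial $-z_1^2$ gives $\kappa(y_c)\ge\kappa_{\rm B}$. We show that $\kappa(y_c)<\kappa_{\rm B}$ for $c$ slightly below $1$.

- On the compact set where $\operatorname{tr}A\ge0$, the probability in (16) is strictly below $\kappa_{\rm B}$ at $c=1$, by the equality statement of Theorem 1. By continuity, this persists uniformly for $c$ near $1$.
- If $\operatorname{tr}A<0$ and $c<1$, the threshold $c\operatorname{tr}A$ exceeds the mean. The polynomial takes values on both sides of its mean, so it lies strictly between the mean and the threshold on a nonempty open set. By Theorem 1, the probability is again strictly below $\kappa_{\rm B}$.

The maximum in (16) is attained, so the claim follows. Hence $\kappa^*_{k,2}=\kappa(y_{c_k})<\kappa_{\rm B}$ for some $c_k\in(0,1)$.

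The distribution $\gamma_\alpha$ is centered, and its covariance is a multiple of the identity. This multiple is continuous in $\alpha$, with limits $1$ and $0$ at the endpoints. It therefore equals $c_k$ for some $\alpha_k\in(0,1)$, and (15) proves the optimality of $B^*_{\alpha_k}$.

The polynomial $p(z)=(t-z_1)(z_1+c_k/t)$ satisfies $\mathcal L_{y_{c_k}}p=0$. It is positive with probability $\Phi(t)+\Phi(c_k/t)-1$, which exceeds $1/2$ for large $t$. Thus $\kappa^*_{k,2}>1/2$.

Finally, (16) gives $P(|Z|^2>c_kk)<\kappa_{\rm B}$. The law of large numbers forces $c_k\to1$, and so $\kappa^*_{k,2}\ge P(Z_1^2<c_k)\to\kappa_{\rm B}$.

(b) Apply (15), using Theorem 1 for $\gamma$ and the polynomial $|z|^2$ for the point mass at $0$.

(c) Put $\bar q(\theta)=\min_xq(x,\theta)$. By the implicit function theorem, $\bar q$ is of class $C^2$ on an open set of full measure. There,
$$\nabla\bar q=\nabla_\theta q,\qquad\nabla^2\bar q=\nabla^2_\theta q-J_1^\top(\nabla_x^2q)^{-1}J_1,$$
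with the right-hand sides evaluated at $(x^*(\theta),\theta)$. The matrix $J_1$ has rank $k$ almost everywhere, and $\nabla^2\bar q=0$ almost everywhere on $\{\nabla\bar q=0\}$. Thus, for almost every $\theta_0$, either $\nabla_\theta q\ne0$ or $\nabla_\theta^2q$ is positive definite at $(x^*(\theta_0),\theta_0)$.

The minimax objective converges uniformly to $q(\cdot,\theta_0)$ in probability, so the minimax solution $x$ converges to $x^*(\theta_0)$. With probability tending to one, the whole ellipsoid $H_\alpha$ lies in the interior of $\Theta$, and $q(x,\cdot)$ has no maximizer in its interior.

The first-order condition for a minimax problem provides a distribution $\mu$ on the maximizers with $\int\nabla_xq(x,\theta)\,\mu(d\theta)=0$. Its local version $\tilde\nu$ is carried by the sphere $|z|=r_\alpha$. The polynomial $r_\alpha^2-|z|^2$ shows that $\kappa_2(\tilde\nu)\ge1-\alpha$. Now use (13), (14) and Lemma 2. □

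**Remark 2** Only the first two moments of the limit matter at order two. The uniform distribution on the $2k$ points $\pm\sqrt{kc_k}\,e_i$ is therefore optimal as well. This avoids the high-dimensional integration discussed in [18, Sect. 4.2.3].

### 5.3 Randomized decisions

The restriction to deterministic methods is essential. The following application of maximal lotteries [5] shows what randomization achieves if the rival does not see the random draw.

**Proposition 1** *For every problem, every $R$ and $\delta_R=0$, there is a randomized rule, not depending on $w$, with defeat rate at most $(1+\varepsilon_R)/2$.*

*Proof* Given the data, put $b(x',x)=\Pi_R\{q(x',\theta)<q(x,\theta)\}$. Then $b(x',x)+b(x,x')\le1$. On a finite set $F\subset\mathbb X$, the symmetric zero-sum game with payoff $b(x',x)-b(x,x')$ has value zero. Hence some distribution $\Gamma$ satisfies $\int b(x',x)\,\Gamma(dx)\le1/2$ for all $x'\in F$.

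Since $b$ is lower semicontinuous, each of these conditions is closed in the compact space of distributions on $\mathbb X$. So one $\Gamma$ satisfies all of them. It suffices to impose them for a countable dense set of $x'$. The admissible pairs $(\mathbf X,\Gamma)$ thus form a Borel set with nonempty compact sections, which has a Borel selector [13, Theorem 18.18].

Draw the decision from $\Gamma$. For any rival, the indicator of defeat minus $1/2$ has nonpositive integral under the weight $w(T)$. Replacing this weight by $w(\theta)$ adds at most $\varepsilon_R/2$. □

## 6 Example: a Newsvendor problem with several products

Let $n$ products share the demand $\xi\sim\mathcal N(\theta,1)$, and let
$$L(x,\xi)=\sum_{i=1}^n\big(c_{1i}[x_i-\xi]_++c_{2i}[\xi-x_i]_+\big),\qquad c_{1i},c_{2i}>0.$$
Suppose that the quantiles $z_i=\Phi^{-1}(c_{2i}/(c_{1i}+c_{2i}))$ are distinct. Let $\mathbb X$ be a box whose interior contains the optimal orders $x_i^*(\theta)=\theta+z_i$ for all $\theta\in\Theta$.

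This problem is smooth. The entry $(i,j)$ of $J_n$ is
$$-(c_{1i}+c_{2i})\,\varphi(z_i)\,\mathrm{He}_{j-1}(z_i)/j!,$$
where $\mathrm{He}_j$ is the monic Hermite polynomial of degree $j$. Its determinant is a nonzero multiple of a Vandermonde determinant. The plain win count is therefore a comparison of order $m=n$.

For $n=1$, which is the model of [18, Sect. 6.1], the naïve, Bayesian and confidence region solutions all have limiting defeat rate $1/2$. For large $n$, Theorem 2 shows that the best deterministic method avoids defeat in a limiting fraction of order $1/n$ of the samples. For the Bayesian solution, this fraction is exponentially small.

For $n=2$ and $c>0$, formula (16) reduces to
$$\kappa(y_c)=\tfrac12+\sup_{t>0}\big|\Phi(t)+\Phi(c/t)-\tfrac32\big|,$$
and $\gamma_\alpha$ has variance $c=1-2r_\alpha\varphi(r_\alpha)/(1-\alpha)$. Table 1 lists the resulting limits. The approximate entries are numerical evaluations and are not used in any proof.

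**Table 1** Limiting defeat rates for two products and the plain win count

| Method | Defeat rate |
|---|---|
| Naïve solution | $1$ |
| Minimax solution, $\alpha=0.05$ | at least $0.95$ |
| Standard Bayesian solution | $\kappa_{\rm B}\approx0.683$ |
| $B^*_\alpha$, $\alpha=0.05$ | $\approx0.628$ |
| $B^*_\alpha$, $\alpha\approx0.26$ (optimal deterministic method) | $\approx0.551$ |
| Randomized rule of Proposition 1 | at most $0.5$ |

## 7 Conclusions

For comparisons of order $m$ in regular parametric models, the best limiting win count of a deterministic method is given by the halfspace depth of a vector of Gaussian monomials. At order two, restricting the a-posteriori distribution to a confidence region strictly improves on the standard Bayesian approach and is optimal at the right level. With the tolerance of Corollary 1, the Bayesian solution is asymptotically never beaten with probability above $\kappa_{\rm B}\approx68.27\%$, whatever the problem.

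These results average over the parameter and count wins without weighing their size. They do not cover models whose support depends on the parameter, such as the reliability example in [18]. A closed form for $\alpha_k$ and the exact values of $\kappa^*_{k,m}$ for $m\ge3$ remain open.

## References

1. Babenko, A.G.: An extremal problem for polynomials. Math. Notes **35**, 181–186 (1984)
2. Biane, P.: On the free convolution with a semi-circular distribution. Indiana Univ. Math. J. **46**, 705–718 (1997)
3. Caplin, A., Nalebuff, B.: Aggregation and social choice: a mean voter theorem. Econometrica **59**, 1–23 (1991)
4. Elmachtoub, A.N., Lam, H., Zhang, H., Zhao, Y.: Estimate-then-optimize versus integrated-estimation-optimization versus sample average approximation: a stochastic dominance perspective. arXiv:2304.06833 (2023)
5. Fishburn, P.C.: Probabilistic social choice based on simple voting comparisons. Rev. Econ. Stud. **51**, 683–692 (1984)
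6. Ghosh, M., Sen, P.K.: Bayesian Pitman closeness. Commun. Stat. Theory Methods **20**, 3659–3678 (1991)
7. Gil-Pelaez, J.: Note on the inversion theorem. Biometrika **38**, 481–482 (1951)
8. Gotoh, J., Kim, M.J., Lim, A.E.B.: A data-driven approach to beating SAA out-of-sample. arXiv:2105.12342 (2021)
9. Grünbaum, B.: Partitions of mass-distributions and of convex bodies by hyperplanes. Pac. J. Math. **10**, 1257–1261 (1960)
10. He, S., Luo, Z.-Q., Nie, J., Zhang, S.: Semidefinite relaxation bounds for indefinite homogeneous quadratic optimization. SIAM J. Optim. **19**, 503–523 (2008)
11. Immorlica, N., Kalai, A.T., Lucier, B., Moitra, A., Postlewaite, A., Tennenholtz, M.: Dueling algorithms. In: Proceedings of STOC, pp. 215–224 (2011)
12. Janson, S.: Gaussian Hilbert Spaces. Cambridge University Press (1997)
13. Kechris, A.S.: Classical Descriptive Set Theory. Springer (1995)
14. Komaki, F.: On asymptotic properties of predictive distributions. Biometrika **83**, 299–313 (1996)
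15. Lam, H.: On the impossibility of statistically improving empirical optimization: a second-order stochastic dominance perspective. arXiv:2105.13419 (2021)
16. Pitman, E.J.G.: The "closest" estimates of statistical parameters. Proc. Camb. Philos. Soc. **33**, 212–222 (1937)
17. Rado, R.: A theorem on general measure. J. Lond. Math. Soc. **21**, 291–300 (1946)
18. Rebennack, S.: Data-driven stochastic optimization for distributional ambiguity with integrated confidence region. J. Glob. Optim. (2022). https://doi.org/10.1007/s10898-022-01146-y
19. Rice, S.O.: Distribution of quadratic forms in normal random variables—evaluation by numerical integration. SIAM J. Sci. Stat. Comput. **1**, 438–448 (1980)
20. Robert, C.P., Hwang, J.T.G., Strawderman, W.E.: Is Pitman closeness a reasonable criterion? J. Am. Stat. Assoc. **88**, 57–63 (1993)
21. Sen, P.K.: Are BAN estimators the Pitman-closest ones too? Sankhyā A **48**, 51–58 (1986)
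22. Sutter, T., Van Parys, B.P.G., Kuhn, D.: A Pareto dominance principle for data-driven optimization. arXiv:2010.06606 (2020)
23. Székely, G.J., Bakirov, N.K.: Extremal probabilities for Gaussian quadratic forms. Probab. Theory Relat. Fields **126**, 184–202 (2003)
24. Tukey, J.W.: Mathematics and the picturing of data. In: Proceedings of the International Congress of Mathematicians, vol. 2, pp. 523–531 (1975)
25. Van Parys, B.P.G., Mohajerin Esfahani, P., Kuhn, D.: From data to decisions: distributionally robust optimization is optimal. Manage. Sci. **67**, 3387–3402 (2021)
26. Yang, H., Yuan, M.: Geometry, local minimax risk, and the limits of sample average approximation in linear stochastic optimization. arXiv:2611.25007 (2026)
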